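\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\bx}{box}
\DeclareMathOperator{\sdp}{sdp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tw}{tw}
\DeclareMathOperator{\Sym}{Sym}

\title{Semidefinite Programming and Finite-Time Reachable Sets of
Dissipative Bilinear Control Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stefanatos and Khaneja reduced the infinite horizon control of a class
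of dissipative bilinear systems to a semidefinite program. These systems
consist of $n$ coupled planes, each rotated by its own unbounded control.
We treat every finite horizon. If the coupling graph is a forest, a
differential linear matrix inequality describes the closure of the
reachable set exactly, even under longitudinal relaxation. On an
arbitrary graph, without longitudinal relaxation, the description is
correct up to a dilation of time. We identify the best dilation factor
of each graph as a constant of Grothendieck type. It equals one only for
forests, and its worst value is $(2+o(1))\ln n$. The finite horizon
transfer problem is NP-hard in general. We also disprove the rank one
conjecture of Stefanatos and Khaneja for every $n\geq4$ and find the
exact worst-case rank for their program.
\end{abstract}

\section{Introduction and Statement of the Problem}

We begin with a transfer problem that has a deadline. Four planes with
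coordinates $(x_i,y_i)$ are coupled in a chain,
\begin{equation}\label{chain}
\dot x_i=-v_iy_i,\qquad
\dot y_i=v_ix_i-\xi y_i+J_{i-1}y_{i-1}-J_iy_{i+1},
\end{equation}
with $J_0=J_4=0$. Initially $x_1=1$ and all other coordinates vanish. How
large can the controls $v_i$ make $x_4$ at a prescribed time $T$? Models
of this kind come from NMR spectroscopy, where $\xi$ is a transverse
relaxation rate and the $J_i$ are couplings \cite{KRLG,SGK}.

The general system that we study is
\begin{equation}\label{system}
\dot x=-\Gamma x-Vy,\qquad \dot y=Vx+Ay,\qquad z=(x,y)\in\R^{2n}.
\end{equation}
Here $A$ is a real matrix, $\Gamma=\diag(\gamma_i)$ holds the longitudinal
relaxation rates, and $V=\diag(v_i(t))$. The controls are bounded
measurable functions, with no prescribed bound. The \emph{coupling graph}
$G$ joins $i\neq j$ when $a_{ij}\neq0$ or $a_{ji}\neq0$. We call the
system \emph{contractive} if $\Gamma\succeq0$ and $A+A^\top\preceq0$, and
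\emph{strictly dissipative} if $\Gamma=0$ and $A+A^\top\prec0$.

Let $r_i(z)=\sqrt{x_i^2+y_i^2}$. Squares, square roots and inequalities
of vectors are taken componentwise, and $\one=(1,\dots,1)^\top$.

\begin{problem}\label{main}
Given $T>0$ and an initial state with $r(z(0))^2=p^0$, find the closure
$\cR_T=\cR_T(p^0)$ of the set of attainable vectors $r(z(T))^2$, and find
$\eta(T)=\sup x_n(T)$.
\end{problem}

We will see that the answer depends on $z(0)$ only through $p^0$, and
that the closure of the reachable set of (\ref{system}) is
$\{z: r(z)^2\in\cR_T\}$. For a symmetric matrix $M$, define
$\cA(M)\in\R^n$ by
\[
\cA(M)_i=2\big((A+\Gamma)M\big)_{ii}.
\]
Along (\ref{system}), the vector $p=r(z)^2$ satisfies
\begin{equation}\label{pdot}
\dot p=-2\Gamma p+\cA(yy^\top),\qquad y_i^2\leq p_i .
\end{equation}
The main theorem of Stefanatos and Khaneja \cite{SK} states that, for
strictly dissipative systems with irreducible $A$, the best value with no
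deadline is $\eta_\infty=\sqrt{p_n^0+\mathcal E}$, where
\begin{equation}\label{SKsdp}
\mathcal E=\max\{\cA(M)_n:\ M\succeq0,\ \cA(M)_i=-p_i^0
\text{ for } i<n\}.
\end{equation}
Their proof removes the constraint $y_i^2\leq p_i$ by a change of time,
which discards the duration of the transfer. We keep this constraint and
replace $yy^\top$ by a positive semidefinite matrix.

\begin{problem}\label{relaxed}
Given $0<\theta\leq1$, find the set $\cS_T^\theta=\cS_T^\theta(p^0)$ of
end points $p(T)$ of the solutions of
\begin{equation}\label{lmi}
\dot p=-2\Gamma p+\cA(M(t)),\qquad M(t)\succeq0,\qquad
M_{ii}(t)\leq\theta p_i(t),
\end{equation}
with $p(0)=p^0$ and $M$ measurable.
\end{problem}

Problem \ref{relaxed} is convex. We write $\cS_T=\cS_T^1$ and
$\sigma(T)=\max\{\sqrt{q_n}:q\in\cS_T\}$. If $\Gamma=0$, rescaling time
gives $\cS_T^\theta=\cS_{\theta T}$.

For two spins, the finite time transfer problem was solved analytically
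in \cite{KRLG}, and with longitudinal relaxation in \cite{SKG}. For more
general quantum systems, semidefinite relaxations give rigorous bounds on
finite time performance \cite{ZKPM,NB}. These are outer bounds, whereas
we also show which points of the relaxation can be attained. Exact
semidefinite descriptions are known in discrete time when the controller
has a sufficiently large ancilla \cite{BSS,Yolcu}. System (\ref{system})
has no ancilla. Cut polytopes and NP-hardness appear in the related
problem of engineering a Hamiltonian in minimum time \cite{BHK,FKHK}.
The variables $p$ and $M$ are those of \cite{SK}. The static inequalities
for quadratic forms that we use are known, and are credited below. Our
contribution is to turn them into sharp statements about reachable sets.

In section \ref{reduction} we prove that
$\cS_T^{1/\kappa}\subseteq\cR_T\subseteq\cS_T$, where $\kappa$ depends
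only on $G$, and we recover the theorem of \cite{SK} as $T\to\infty$. In
section \ref{factor} we show that $\kappa$ is optimal for every graph and
that Problem \ref{main} is NP-hard. Section \ref{rank} settles the
conjecture of \cite{SK} that (\ref{SKsdp}) always has an optimal solution
of rank one. Section \ref{examples} contains two examples.

\section{Reduction to a Semidefinite Program in Finite Time}
\label{reduction}

For symmetric matrices put $\langle Q,M\rangle=\tr(QM)$, and let
\[
\bx(Q)=\max_{|y_i|\leq1}y^\top Qy,\qquad
\sdp(Q)=\max\{\langle Q,M\rangle: M\succeq0,\ M_{ii}\leq1\}.
\]
Let $\Sym(G)$ be the space of symmetric matrices whose off-diagonal
entries vanish outside the edges of $G$. Define $\kappa(G)\geq1$ as the
least constant such that
\[
\sdp(Q)\leq\kappa(G)\bx(Q)\quad\text{for all }Q\in\Sym(G).
\]
This is a variant of the Grothendieck constant of a graph \cite{AMMN} in
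which diagonal entries are allowed. The following bounds are known
\cite{SL,LV,NRT}. We write $\tw(G)$ for the treewidth.

\begin{lemma}\label{bounds}
If $G$ is a forest, then $\kappa(G)=1$. For every graph on $n$ vertices,
$\kappa(G)\leq\min\{\tw(G)+1,\ 2\ln(2n)\}$.
\end{lemma}

\begin{proof}
Let $Q\in\Sym(G)$ and let $M$ be optimal for $\sdp(Q)$. On a forest there
are signs $\varepsilon_i$ with $q_{ij}\varepsilon_i\varepsilon_j\geq0$ on
every edge. Then $y_i=\varepsilon_i\sqrt{M_{ii}}$ gives
$y^\top Qy\geq\langle Q,M\rangle$.

By \cite[Lemma 3]{LV}, some $M'\succeq0$ of rank at most $\tw(G)+1$ agrees
with $M$ on the diagonal and on the edges. It is a sum of $\tw(G)+1$
matrices $yy^\top$, and each of these has $|y_i|\leq1$. This gives the
treewidth bound.

Finally, write $M=UU^\top$ with $U^\top QU$ diagonal. For every sign
vector $\varepsilon$, the vector $y=U\varepsilon$ satisfies
$y^\top Qy=\langle Q,M\rangle$. For independent uniform signs,
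Hoeffding's inequality gives $\Pr(|y_i|>s)\leq2e^{-s^2/2}$. So whenever
$s^2>2\ln(2n)$, some choice has $\max_i|y_i|\leq s$.
\end{proof}

\begin{theorem}\label{sandwich}
Let $A$ be any real matrix, $\Gamma$ any real diagonal matrix, and
$\kappa=\kappa(G)$. For all $p^0\geq0$ and $T>0$,
\[
\cS_T^{1/\kappa}\subseteq\cR_T\subseteq\cS_T .
\]
In particular:
\begin{enumerate}
\item[(a)] If $G$ is a forest, then $\cR_T=\cS_T$.
\item[(b)] If $\Gamma=0$, then $\cR_T\subseteq\cS_T\subseteq\cR_{\kappa T}$
and $\eta(T)\leq\sigma(T)\leq\eta(\kappa T)$.
\end{enumerate}
\end{theorem}

Thus, for $\Gamma=0$, Problem \ref{relaxed} gives the minimum time needed
to approach any target state within the factor $\kappa\leq2\ln(2n)$. Two
lemmas are needed for the proof. For $p\geq0$, let
\[
\cC(p)=\conv\{yy^\top: y_i^2\leq p_i\text{ for all }i\}.
\]

\begin{lemma}\label{static}
If $M\succeq0$ and $M_{ii}\leq p_i/\kappa$ for all $i$, then
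$\cA(M)\in\cA(\cC(p))$.
\end{lemma}

\begin{proof}
Take $d\in\R^n$, and put $D=\diag(d)$ and $R=\diag(\sqrt p)$. Then
$d\cdot\cA(M)=\langle Q,M\rangle$ with
$Q=D(A+\Gamma)+(A+\Gamma)^\top D\in\Sym(G)$. We can write $M=RM'R/\kappa$
with $M'\succeq0$ and $M'_{ii}\leq1$. Hence
\[
d\cdot\cA(M)\leq\sdp(RQR)/\kappa\leq\bx(RQR)
=\max_{Y\in\cC(p)}d\cdot\cA(Y).
\]
So no hyperplane separates $\cA(M)$ from the compact convex set
$\cA(\cC(p))$.
\end{proof}

Fix $\mu\geq0$ with $-\Gamma\preceq\mu I$ and $A+A^\top\preceq2\mu I$.
For every control, the flow of (\ref{system}) over a time $t$ has norm at
most $e^{\mu t}$. For a contractive system we take $\mu=0$.

\begin{lemma}\label{realize}
Let $p:[0,T]\to(0,\infty)^n$ be Lipschitz and let $g$ be bounded and
measurable, with
\[
\dot p+2\Gamma p-g\in\cA(\cC(p))\quad\text{a.e.}
\]
Put $f_i=g_i/(2\sqrt{p_i})$. For any states $z^0,z^1$, the distance from
$z^1$ to the set reachable from $z^0$ at time $T$ is at most
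\[
\big|r(z^1)-\sqrt{p(T)}\big|
+e^{\mu T}\Big(\big|r(z^0)-\sqrt{p(0)}\big|+\int_0^T|f|\,dt\Big).
\]
\end{lemma}

\begin{proof}
For $u\in[-1,1]^n$ define
\[
\Phi_i(\rho,u)=-\gamma_i\rho_i+u_i\sum_j(A+\Gamma)_{ij}u_j\rho_j .
\]
The curve $\sqrt p$ solves $\dot\rho\in\conv\Phi(\rho,[-1,1]^n)+f(t)$.
The map $\Phi$ is continuous and uniformly Lipschitz in $\rho$, and $u$
ranges over a compact set. The Filippov--Wa\.zewski relaxation theorem
\cite[Section 10.4]{AF} therefore makes $\sqrt p$ a uniform limit of
solutions of
\[
\dot\rho=\Phi(\rho,u(t))+f(t),\qquad \rho(0)=\sqrt{p(0)},
\]
with $u$ measurable. These solutions depend continuously on $u$ in the
$L^1$ norm. We may therefore take $u_i=\sin\phi_i$, where $\phi_i$ is
smooth and $\phi_i(0),\phi_i(T)$ are polar angles of $z^0,z^1$ in the
$i$th plane. Close approximations $\rho$ are positive. Set
\[
x_i=\rho_i\cos\phi_i,\qquad y_i=\rho_i\sin\phi_i,\qquad
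v_i=\dot\phi_i-\frac{x_i\big((A+\Gamma)y\big)_i}{\rho_i^2}.
\]
Comparing radial and angular components shows that $(x,y)$ solves
(\ref{system}) with the added forcing $f_i(\cos\phi_i,\sin\phi_i)$ in the
$i$th plane. Its initial point is at distance $|r(z^0)-\sqrt{p(0)}|$ from
$z^0$, and its final point is at distance $|r(z^1)-\rho(T)|$ from $z^1$.
Now apply the same control to $z^0$, without forcing. Variation of
constants gives the bound as $\rho\to\sqrt p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sandwich}]
Let $p\geq0$ be a Lipschitz solution of
\begin{equation}\label{inclusion}
\dot p+2\Gamma p\in\cA(\cC(p)).
\end{equation}
For $\delta>0$, the curve $p+\delta\one$ satisfies the hypothesis of
Lemma \ref{realize} with $g=2\delta\Gamma\one$, and
$|f_i|\leq|\gamma_i|\sqrt\delta$. Let $\delta\to0$. We find that every
state with squared radii $p(T)$ can be approached at time $T$ from every
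state with squared radii $p(0)$.

By (\ref{pdot}), all trajectories of (\ref{system}) satisfy
(\ref{inclusion}). So $\cR_T$ is the closure of the set of end points of
(\ref{inclusion}), and the two assertions made after Problem \ref{main}
follow. In particular, $\eta(T)=\max\{\sqrt{q_n}:q\in\cR_T\}$.

In (\ref{lmi}) we have $|M_{ij}|\leq\sqrt{p_ip_j}$. By Gronwall's
inequality, the solutions are uniformly Lipschitz and the matrices $M(t)$
are uniformly bounded. For $\theta=1/\kappa$, Lemma \ref{static} shows
that they satisfy (\ref{inclusion}). Hence
$\cS_T^{1/\kappa}\subseteq\cR_T$.

The constraints (\ref{lmi}) are preserved under uniform convergence of
$p$ and weak convergence of $M$, so $\cS_T$ is compact. Taking
$M=yy^\top$ then gives $\cR_T\subseteq\cS_T$. Statement (a) follows from
Lemma \ref{bounds}, and (b) from $\cS_{\kappa T}^{1/\kappa}=\cS_T$.
\end{proof}

We next pass to a semidefinite program with finitely many variables.
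Choose $a>0$ with $a\geq\|A\|+\|\Gamma\|$ and an integer $N\geq1$. Put
$h=T/N$ and $\delta=2ah$. Let $\cP_N^\theta$ be the set of vectors $p^N$
for which there are $p^1,\dots,p^N\geq0$ and $M_0,\dots,M_{N-1}\succeq0$
such that, for all $i$ and $0\leq k<N$,
\begin{gather*}
(M_k)_{ii}\leq\theta(p_i^k+\delta),\qquad |p_i^{k+1}-p_i^k|\leq\delta,\\
\big|(p_i^{k+1}-p_i^k)/h+2\gamma_ip_i^k-\cA(M_k)_i\big|\leq2\gamma_i\delta .
\end{gather*}

\begin{theorem}\label{finite}
Suppose that the system is contractive and $\sum_ip_i^0\leq1$. Then
$\cS_T^\theta\subseteq\cP_N^\theta$, so $\cR_T\subseteq\cP_N^1$. For every
$q\in\cP_N^{1/\kappa}$ there is $q'\in\cR_T$ with
\[
|\sqrt q-\sqrt{q'}|\leq4(1+aT)\sqrt{naT/N}.
\]
In particular, on a forest, a semidefinite program of size polynomial in
$n$, $aT$ and $1/\epsilon$ determines $\eta(T)$ within $\epsilon$.
\end{theorem}

\begin{proof}
Along (\ref{lmi}) we have $\dot p_i=-2\gamma_i(p_i-M_{ii})+2(AM)_{ii}$.
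Hence $\sum_ip_i$ does not increase, and $|\dot p_i|\leq2a$. So $p_i$
varies by at most $\delta$ on each interval $[kh,(k+1)h]$. The samples
$p^k=p(kh)$ and the averages $M_k$ of $M$ over these intervals satisfy
the constraints.

Conversely, take a feasible point with $\theta=1/\kappa$. Let $p(t)$ be
the piecewise linear interpolant of the $p^k$, increased by
$2\delta\one$. On the $k$th interval,
\[
p_i\geq2\delta,\qquad p_i^k+\delta\leq p_i\leq p_i^k+3\delta .
\]
Lemma \ref{static} gives $\cA(M_k)\in\cA(\cC(p))$. The defect
$g=\dot p+2\Gamma p-\cA(M_k)$ satisfies $|g_i|\leq8a\delta$, so
$|f|\leq2a\sqrt{2n\delta}$ in Lemma \ref{realize}. Each of the two end
point terms there is at most $\sqrt{2n\delta}$. The total is
$2(1+aT)\sqrt{2n\delta}$, which is the stated bound.
\end{proof}

The infinite horizon theorem now follows, with a rate and without
irreducibility. The proof shifts a straight path by a small amount that
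is returned at the end. This is the catalyst idea of Belovs and Yolcu
\cite{BY,Yolcu}.

\begin{corollary}\label{infinite}
Let $\Gamma=0$ and $A+A^\top\preceq0$. If $M\succeq0$ and
$q=p^0+\cA(M)\geq0$, then there is $q'\in\cR_T$ with
$|\sqrt q-\sqrt{q'}|\leq2\sqrt{\kappa\tr(M)/T}$. If moreover
$A+A^\top\preceq-2\xi I$ with $\xi>0$, then
\[
0\leq\sqrt{p_n^0+\mathcal E}-\eta(T)
\leq\sqrt{\frac{2\kappa\sum_ip_i^0}{\xi T}} .
\]
\end{corollary}

\begin{proof}
Put $c_i=\kappa M_{ii}/T+\delta$ and $p(t)=p^0+(t/T)\cA(M)+c$. Since
$p\geq c$, Lemma \ref{static} gives $\dot p=\cA(M/T)\in\cA(\cC(p))$. Apply
Lemma \ref{realize} with $g=0$ and let $\delta\to0$. This proves the
first claim.

In the strictly dissipative case, $\cA(e_ie_i^\top)=2a_{ii}e_i$ with
$a_{ii}<0$. So any $M\succeq0$ with $p^0+\cA(M)\geq0$ can be made feasible
for (\ref{SKsdp}) by adding a nonnegative diagonal matrix, without
changing $\cA(M)_n$. The choice $M=0$ gives $\mathcal E\geq0$, and
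$M=\int_0^Tyy^\top dt$ gives the left inequality. Summing the components
of $p^0+\cA(M)\geq0$ gives $\tr M\leq\sum_ip_i^0/(2\xi)$. Hence the optimal
set of (\ref{SKsdp}) is nonempty and compact. The first claim, applied to
an optimal $M$, gives the right inequality.
\end{proof}

\section{Remarks on the Time Factor and on Complexity}\label{factor}

We now show that the factor in Theorem \ref{sandwich}(b) cannot be
reduced. The static examples in the next lemma are of a standard kind: a
frustrated cycle, and a cube cut by a subspace so that the section is
nearly round (compare \cite{Nesterov,NRT}). We prove the forms that we
need.

\begin{lemma}\label{gaps}
\begin{enumerate}
\item[(a)] If $G$ contains a cycle, then $\kappa(G)>1$.
\item[(b)] The supremum of $\kappa(G)$ over graphs of treewidth at most
$k\geq1$ is at least $k$.
\item[(c)] As $m\to\infty$, there are symmetric $m\times m$ matrices $Q$
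with negative diagonal, $\bx(Q)>0$ and
$\sdp(Q)\geq(2-o(1))\ln m\cdot\bx(Q)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) On a cycle of length $\ell$, take the form
$\sum_{j<\ell}y_jy_{j+1}-y_\ell y_1$. Its box maximum is $\ell-2$. The
Gram matrix of the planar unit vectors at angles $j\pi/\ell$ gives the
value $\ell\cos(\pi/\ell)>\ell-2$.

(b) Suppose that unit vectors $u_1,\dots,u_\ell\in\R^k$ satisfy
$\max_i|u_i\cdot w|\geq\tau|w|$ for all $w$, with $\tau>0$. Let $Q$ be the
matrix of the form
\[
|w|^2-\lambda\sum_{i=1}^\ell(y_i-u_i\cdot w)^2,\qquad
(w,y)\in\R^{k+\ell}.
\]
Its graph has treewidth at most $k$, and its diagonal is negative for
$\lambda>\tau^{-2}$. The Gram matrix of $e_1,\dots,e_k,u_1,\dots,u_\ell$
gives $\sdp(Q)\geq k$. At a box maximizer the form is nonnegative, so
$|y_i-u_i\cdot w|\leq\sqrt{k/\lambda}$. Hence
\[
0<\bx(Q)\leq\tau^{-2}\big(1+\sqrt{k/\lambda}\big)^2 .
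\]
For large $\lambda$, the ratio $\sdp(Q)/\bx(Q)$ therefore exceeds any given
number below $k\tau^2$. Fine nets of the sphere allow $\tau\to1$.

(c) Use the same form with $k$ large and $\tau=k^{-1/3}$. For a fixed
unit vector $w$ and a uniformly random unit vector $u$, the density of
$u\cdot w$ is $c_k(1-s^2)^{(k-3)/2}$ with $c_k\geq1/2$. Integration over
$[\tau+1/k,\tau+2/k]$ gives
\[
\pi_k:=\Pr(u\cdot w\geq\tau+1/k)\geq\exp\big(-(1/2+o(1))k^{1/3}\big).
\]
The sphere has a $1/k$-net with at most $(3k)^k$ points. Choose
$\ell=\lfloor k\ln(3k)/\pi_k\rfloor+1$ independent vectors $u_i$. Since
$(3k)^ke^{-\ell\pi_k}<1$, with positive probability each net point $w$ has
some $u_i\cdot w\geq\tau+1/k$. The hypothesis used in (b) then holds.

We obtain a ratio of at least $k^{1/3}-1$ with at most
$\exp((1/2+o(1))k^{1/3})$ variables. For fixed $\epsilon>0$ and large $m$,
take $k=\lfloor((2-\epsilon)\ln m)^3\rfloor$ and pad $Q$ with diagonal
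entries $-1$ up to size $m$.
\end{proof}

To turn a form into a control system, let $Q$ be a symmetric $m\times m$
matrix with nonzero diagonal entries. Choose distinct numbers $b_i$ with
$b_iq_{ii}<0$, and set
\begin{equation}\label{embed}
a_{ii}=\frac{q_{ii}}{b_i},\qquad a_{ij}=\frac{2q_{ij}}{b_i-b_j}\quad
(i\neq j).
\end{equation}
Then $A$ is a skew matrix plus a negative diagonal. With $\Gamma=0$,
\begin{equation}\label{identity}
\sum_ib_iy_i(Ay)_i=y^\top Qy,\qquad b\cdot\cA(M)=2\langle Q,M\rangle .
\end{equation}
Put $K=2m\|A\|$. If $M\succeq0$ and $\tr M\leq m$, then
$|\cA(M)_i|\leq K$ for all $i$.

\begin{theorem}\label{everygraph}
For every graph $G$ and every $0<c<\kappa(G)$, there are a strictly
dissipative system with coupling graph $G$ and a time $T>0$ such that
$\cS_T(\one)\not\subseteq\cR_{cT}(\one)$. Consequently, $\cR_T=\cS_T$
holds for all systems with coupling graph $G$, all $p^0$ and all $T$ if
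and only if $G$ is a forest.
\end{theorem}

\begin{proof}
Choose $Q\in\Sym(G)$ with $\sdp(Q)>c\bx(Q)$. By continuity we may assume
that its diagonal and edge entries are nonzero. Define $A$ by
(\ref{embed}). Every trajectory from $p^0=\one$ has $|y|^2\leq m$, and so
$y_i^2\leq p_i\leq1+Kt$. By (\ref{identity}),
\[
b\cdot(q-\one)\leq2cT(1+KcT)\bx(Q)\qquad\text{for all }q\in\cR_{cT}.
\]
Let $M^*$ be optimal for $\sdp(Q)$ and let $KT<1$. The constant matrix
$(1-KT)M^*$ keeps $p_i\geq1-KT$ on $[0,T]$, so it is admissible in
(\ref{lmi}) with $\theta=1$. Its end point $q\in\cS_T$ has
\[
b\cdot(q-\one)=2T(1-KT)\sdp(Q).
\]
For small $T$ this exceeds the previous bound. The last statement follows
from Theorem \ref{sandwich}(a) and Lemma \ref{gaps}(a).
\end{proof}

This proof uses a weighted sum of all the $p_i$. To obtain the same
effect for the single coordinate $x_n$, we attach a fast one-way readout
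to the system.

Let $Q$ have negative diagonal. Take $b_i=i/m^2$ and $\beta=\sum_ib_i$,
and define $A$ by (\ref{embed}). For
$\hat y=(y,y',s)\in\R^m\times\R^m\times\R$ and $L\geq1$, put
\begin{equation}\label{readout}
F\hat y=(-y',\ y-y',\ b\cdot y'-s),\qquad
\hat A\hat y=(Ay,0,0)+LF\hat y .
\end{equation}
Since $|b|\leq1$, we have $\hat y^\top F\hat y\leq-(|y'|^2+s^2)/2$. So
$\hat A$, with $\Gamma=0$, defines a strictly dissipative system with
$n=2m+1$ planes. We start it at $p^0=(\one,0,0)$.

\begin{lemma}\label{gadget}
There is a number $C\geq1$, bounded by a fixed polynomial in $m$ and
$\|Q\|$ and independent of $L$, such that for $L^{-1/6}\leq t\leq1/C$ this
system satisfies
\[
|2\eta(t)-\beta-t\bx(Q)|\leq Ct^2,\qquad
2\sigma(t)\geq\beta+t\sdp(Q)-Ct^2 .
\]
\end{lemma}

\begin{proof}
All constants implied by $O(\cdot)$ below are polynomial in $m$ and
$\|Q\|$. We assume $Kt\leq1/2$.

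For the upper bound, let $p_i,p_i',p_n$ denote the squared radii in the
three blocks. Along any trajectory,
\[
\frac{d}{dt}(p_i+p_i')=2y_i(Ay)_i-2L(y_i')^2,\qquad
\dot p_n=2Ls(b\cdot y'-s)\leq\frac L2(b\cdot y')^2 .
\]
The first equation and $|y|^2\leq m$ give, on $[0,t]$,
\[
y_i^2\leq1+Kt,\qquad 2L\int_0^t(y_i')^2\leq1+2\int_0^ty_i(Ay)_i .
\]
Minkowski's inequality, the bound $\sqrt{1+2\alpha}\leq1+\alpha$ and
(\ref{identity}) now yield
\[
2\sqrt{p_n(t)}\leq\sum_ib_i\Big(2L\int_0^t(y_i')^2\Big)^{1/2}
\leq\beta+\int_0^ty^\top Qy\leq\beta+t(1+Kt)\bx(Q).
\]

For the lower bounds, let $M^*$ be either an optimal matrix for
$\sdp(Q)$, or $y^*y^{*\top}$ with $y^*$ optimal for $\bx(Q)$. Pad it with
zeros and apply $(1-Kt)M^*$ during $[0,t-t^2]$. Only the first block of
$p$ moves, and it stays above $1-Kt$. We reach a point
$(q,0,0)\in\cS_{t-t^2}$. In the second case the path solves
(\ref{inclusion}), so the point is in $\cR_{t-t^2}$. Since $q_i=1+O(t)$,
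(\ref{identity}) gives
\[
b\cdot\sqrt q=\beta+t\langle Q,M^*\rangle+O(t^2).
\]

The remaining time $t^2$ is used for the readout. Put $w=\sqrt{q/2}$ and
$\hat w=(w,w,b\cdot w/2)$. For the system with matrix $LF$, direct
computation gives
\[
\cA(\hat w\hat w^\top/L)=\big(-q,\ 0,\ (b\cdot\sqrt q)^2/4\big).
\]
By Corollary \ref{infinite}, that system can start from $(q,0,0)$ and
reach $r_n\geq\frac12b\cdot\sqrt q-O((Lt^2)^{-1/2})$ in time $t^2$. The
error is $O(t^2)$ because $L\geq t^{-6}$. Replace $LF$ by $\hat A$ and keep
the control. Both flows are contractions, so the final state changes by
at most $t^2\|A\|\sqrt m$. Concatenating the two stages proves both lower
bounds. For $\sigma$ we use $\cR_{t^2}\subseteq\cS_{t^2}$ in the second
stage.
\end{proof}

\begin{theorem}\label{sharp}
Let $c_n$ be the least constant such that $\sigma(T)\leq\eta(c_nT)$ for
all strictly dissipative systems with $n$ planes, all $p^0$ and all $T$.
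Then $c_n=(2+o(1))\ln n$.
\end{theorem}

\begin{proof}
Theorem \ref{sandwich} and Lemma \ref{bounds} give $c_n\leq2\ln(2n)$. For
the converse, take $Q$ from Lemma \ref{gaps}(c) with
$m=\lfloor(n-1)/2\rfloor$, and let $1\leq c<\sdp(Q)/\bx(Q)$. For small $T$
and $L=T^{-6}$, Lemma \ref{gadget} gives $\eta(cT)<\sigma(T)$. If $n$ is
even, add an uncoupled damped plane that starts at zero.
\end{proof}

The same construction shows that no other efficient method can remove the
factor, under the usual complexity assumptions.

\begin{theorem}\label{hard}
Consider strictly dissipative systems with rational $A$ and
$p^0\in\{0,1\}^n$. Given rational $T,\epsilon>0$, the task is to find
$\alpha$ with
\[
\eta(T)-\epsilon\leq\alpha\leq\eta(cT)+\epsilon .
\]
For $c=1$ this is NP-hard. There is $\nu>0$ for which it is quasi-NP-hard
with $c=(\ln n)^\nu$. Both statements hold for instances in which
$\|A\|T$ and $1/\epsilon$ are polynomial in $n$.
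\end{theorem}

\begin{proof}
Let $Q_0$ be a rational symmetric $m\times m$ matrix with zero diagonal,
scaled so that its largest entry in absolute value is $1$. Then
$\bx(Q_0)\geq2$, and this maximum is attained on $\{-1,1\}^m$. Put
$\delta=1/(10(m+3))$ and $Q=Q_0-\delta I$, so that
\[
\bx(Q_0)-m\delta\leq\bx(Q)\leq\bx(Q_0).
\]
Use system (\ref{readout}), with $C$ an integer as in Lemma \ref{gadget},
and set
\[
T=\frac{\delta}{Cn^2},\qquad L=T^{-6},\qquad \epsilon=\delta T .
\]
Then $\|\hat A\|T$ and $1/\epsilon$ are polynomial in $n$. For
$1\leq c\leq n$, the lemma applies at $t=T$ and $t=cT$, with error at most
$\delta T$. Hence
\[
\bx(Q_0)-\frac1{10}\leq\frac{2\alpha-\beta}{T}
\leq c\bx(Q_0)+\frac1{10}.
\]
If $-Q_0$ is the adjacency matrix of a graph with edge set $E$, then
$\bx(Q_0)=4\,\mathrm{maxcut}-2|E|$. So the case $c=1$ solves Max-Cut.

In general we have approximated $\bx(Q_0)$ within the factor $2c$. Arora,
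Berger, Hazan, Kindler and Safra \cite{ABHKS} proved that, for some
$\nu_0>0$, it is quasi-NP-hard to approximate the maximum of a
zero-diagonal quadratic form on $\{-1,1\}^m$ within $O(\log^{\nu_0}m)$.
Take $\nu=\min\{1,\nu_0/2\}$.
\end{proof}

\section{Remarks on the Rank of the Infinite Horizon Solutions}
\label{rank}

The rank of an optimal $M$ in (\ref{SKsdp}) is the number of directions
between which the control law of \cite{SK} switches. That paper proves
that rank one suffices for $n\leq3$, and conjectures the same for all
$n$. We determine the rank that is needed in the worst case. Put
\[
k_n=\max\Big\{k:\frac{k(k+1)}2\leq n-1\Big\}
=\Big\lfloor\frac{\sqrt{8n-7}-1}{2}\Big\rfloor .
\]

\begin{lemma}\label{span}
For $k\geq1$ and $n\geq1+k(k+1)/2$, there are nonzero vectors
$u_1,\dots,u_n\in\R^k$ such that the products
$(u_i\cdot w)(u_{i+1}\cdot w)$, $i<n$, span all quadratic forms in $w$.
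\end{lemma}

\begin{proof}
Further vectors can always be appended, so let $n=1+k(k+1)/2$. We
identify vectors with linear forms and use induction on $k$. For $k=1$,
take $w_1,w_1$.

Suppose that the sequence for $k-1$ ends with the form $v$. Complete $v$
to a basis $v,h_2,\dots,h_{k-1}$ of the linear forms in
$w_1,\dots,w_{k-1}$. Put $h_1=0$, $\ell_1=0$ and $\ell_{j+1}=h_j-\ell_j$.
Append the $k$ forms $w_k+\ell_1,\dots,w_k+\ell_k$. Modulo quadratic forms
in the old variables, the new products are $w_kv$ and $w_k(w_k+h_j)$ for
$j<k$. They span all multiples of $w_k$ by linear forms.
\end{proof}

\begin{theorem}\label{rankthm}
Let $n\geq2$. For every strictly dissipative system, (\ref{SKsdp}) has an
optimal solution of rank at most $k_n$. There is a strictly dissipative
system with irreducible $A$ and $p^0=e_1$ for which the optimal solution
is unique and has rank exactly $k_n$. In particular, the conjecture of
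\cite{SK} is false for every $n\geq4$.
\end{theorem}

\begin{proof}
The upper bound is the usual counting argument, used in a similar form in
\cite{SK}. The optimal set is a nonempty compact face of the feasible set,
so it contains an extreme point of that set. An extreme point of a section
of the positive semidefinite cone by $n-1$ linear equations has a rank $k$
with $k(k+1)/2\leq n-1$ \cite{Pataki}.

For the lower bound, take $k=k_n$ and the vectors of Lemma \ref{span}.
The matrix $U$ with rows $u_i^\top$ has rank $k$. Choose $X_0\succ0$ such
that all the numbers $g_i=u_i^\top X_0u_{i+1}$ are nonzero. Let $S$ be the
tridiagonal skew matrix with $s_{i+1,i}=1/(2g_i)$. Let $B$ be the
orthogonal projector with kernel equal to the range of $U$. Put
$A_0=S-\lambda B$, with $\lambda>0$ so small that all entries next to the
diagonal are nonzero. Then $A_0$ is irreducible.

We first solve (\ref{SKsdp}) for $A_0$ and $p^0=e_1$. Write $\cA_0$ for
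the corresponding map. Since
$\sum_i\cA_0(M)_i=-2\lambda\langle B,M\rangle$, every feasible $M$ has
objective value
\[
1-2\lambda\langle B,M\rangle\leq1 .
\]
Equality holds exactly when $M=UXU^\top$ with $X\succeq0$. For such $M$,
\[
\cA_0(M)_i=f_{i-1}-f_i,\qquad
f_i=\frac{u_i^\top Xu_{i+1}}{g_i}\quad(1\leq i<n),\qquad f_0=f_n=0 .
\]
The constraints say that $f_1=\dots=f_{n-1}=1$. By Lemma \ref{span} this
is equivalent to $X=X_0$. So $UX_0U^\top$ is the unique optimal solution,
and it has rank $k$.

It remains to obtain strict dissipation, which we do by a diagonal
scaling. For $D=\diag(d_i)$ and $y=Uw$,
\[
y^\top DA_0y=\sum_{i<n}\frac{d_{i+1}-d_i}{2g_i}
(u_i\cdot w)(u_{i+1}\cdot w).
\]
By Lemma \ref{span} we can choose $D$, with $d_1=0$, so that this equals
$-|w|^2$. The form $y^\top DA_0y$ is then negative definite on $\ker B$.
By compactness of the unit sphere,
\[
y^\top(I+\epsilon D)A_0y=-\lambda y^\top By+\epsilon\,y^\top DA_0y
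\]
is negative definite on $\R^n$ for small $\epsilon>0$.

Put $P=(I+\epsilon D)^{1/2}$ and $A=PA_0P^{-1}$. Then $A$ is irreducible,
and $(Py)^\top A(Py)<0$ for $y\neq0$. Moreover,
$\cA(PMP)_i=P_{ii}^2\cA_0(M)_i$ and $P_{11}=1$. So $M\mapsto PMP$ is a
rank preserving bijection between the two feasible sets, and it
multiplies the objective by a positive constant.
\end{proof}

\section{Examples}\label{examples}

We first return to the chain (\ref{chain}), now with any length $n$ and
with a term $-\gamma x_i$ added to $\dot x_i$. Only the entries
$m_i=M_{ii}$ and $f_i=M_{i,i+1}$ enter (\ref{lmi}). They come from some
$M\succeq0$ exactly when $m_i\geq0$ and $f_i^2\leq m_im_{i+1}$. For
sufficiency, take the covariance matrix of the variables
$\varepsilon_i\sqrt{m_i}$, where the signs $\varepsilon_i$ form a symmetric
Markov chain with the required correlations. By Theorem
\ref{sandwich}(a), $\cR_T$ is exactly the set of end points of
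\begin{gather*}
\dot p_i=-2\gamma p_i-2(\xi-\gamma)m_i+2J_{i-1}f_{i-1}-2J_if_i,\\
0\leq m_i\leq p_i,\qquad f_i^2\leq m_im_{i+1}.
\end{gather*}
This answers the opening question by a second-order cone problem in
continuous time.

A chain also gives a small counterexample to the rank one conjecture.
Take $n=4$, $\gamma=0$, $\xi=3$ and $(J_1,J_2,J_3)=(4,10,4)$, so that
\[
A=\begin{bmatrix}-3&-4&0&0\\4&-3&-10&0\\0&10&-3&-4\\0&0&4&-3\end{bmatrix},
\qquad p^0=e_1 .
\]
With $D=\diag(1,4,4,16)$ we have
\[
y^\top DAy=-3(y_1-2y_2)^2-12(y_3-2y_4)^2 .
\]
Hence every feasible $M$ has $\cA(M)_4\leq1/16$. Equality holds exactly
when $M=UXU^\top$, where $U$ has rows $(2,0),(1,0),(0,2),(0,1)$. The three
constraints then read
\[
-40X_{11}=-1,\qquad 10X_{11}-40X_{12}=0,\qquad 40X_{12}-40X_{22}=0 .
\]
So the unique optimal solution is
\[
M=\frac1{160}
\begin{bmatrix}16&8&4&2\\8&4&2&1\\4&2&4&2\\2&1&2&1\end{bmatrix},
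\]
which is positive semidefinite of rank two. The best efficiency is
$\eta_\infty=1/4$, and Corollary \ref{infinite} gives
$\eta(T)\geq1/4-\sqrt{5/(8T)}$.

Our second example is the triangle
\[
A=\begin{bmatrix}-\xi&2&1\\-2&-\xi&2\\-1&-2&-\xi\end{bmatrix},
\qquad \Gamma=0,\qquad p^0=\one .
\]
This is (\ref{embed}) with $b=(1,2,3)$ and
\[
y^\top Qy=-2(y_1y_2+y_1y_3+y_2y_3)-\xi(y_1^2+2y_2^2+3y_3^2).
\]
Here $\bx(Q)\leq2$, while three planar unit vectors at $120^\circ$ give
$\sdp(Q)\geq3-6\xi$. For $0<\xi<1/6$, the proof of Theorem
\ref{everygraph} shows that $\cR_T\neq\cS_T$ for all small $T$.

The two examples show that rank and finite time exactness are separate
matters. The chain needs rank two in (\ref{SKsdp}), although its
relaxation is exact at every horizon. The triangle has a rank one solution
of (\ref{SKsdp}), although its relaxation fails at short horizons.

\section{Conclusion}

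We have extended the semidefinite description of \cite{SK} to every finite
horizon. It is exact for all systems on a given coupling graph precisely
when that graph is a forest. Without longitudinal relaxation, it is
correct on any graph after a dilation of time by the optimal factor
$\kappa(G)$, and computing the exact value is NP-hard. For graphs of
treewidth at most $k\geq2$, we have located the worst factor only between
$k$ and $k+1$. Our results require a separate control for each plane.
They do not give the exact reachable set when one control rotates several
planes, as happens in the physical spin chain of \cite{SGK}.

\end{document}
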